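# On Which Bayesian Factor Models Can Be Consistent in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models are often fitted to data with many more variables ($G$) than observations ($n$). Ma and Liu showed that independent diffuse priors then inflate the loadings. They proposed $\sqrt n$-orthonormal factors as a remedy, and left open whether hierarchical priors are consistent under ordinary normal factors.

We prove an impossibility theorem for normal factors and every prior that gives the loadings independent symmetric signs. Suppose such a prior puts non-negligible mass near a non-elliptical pattern of $s\gg n$ rows of loadings on at least two factors. Then, for almost every linear map, the posterior misses truths obtained by applying the map to prior draws near that pattern. The result covers spike-and-slab priors and the multiplicative gamma process.

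For a fixed number of factors and $G/n$ bounded away from zero, we also obtain two classifications. First, take a fixed hierarchical prior whose entries are conditionally independent, symmetric and identically distributed within columns. With $K\ge2$ normal factors and $K$ known, it is consistent if and only if the entries are conditionally Gaussian and the unordered column scales have full support. Second, take a right-rotation-invariant law for the factor matrix $\Omega$, with identity covariance. It is consistent under all loading priors satisfying a standard prior mass condition if and only if every fixed deviation of $\Omega\Omega^T/n$ from the identity has probability $\exp\{-\omega(G\log n)\}$.

## 1 Introduction

Factor models explain the dependence among many observed variables through a few unobserved ones. With $G$ variables, $n$ observations and $K$ factors, the model is

$$Y=B\Omega+\Sigma^{1/2}E. \tag{1}$$

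Here $B$ is the $G\times K$ loading matrix, $\Omega$ is the $K\times n$ factor matrix, $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_G^2)$, and $E$ has independent standard normal entries. Usually $\Omega$ also has independent standard normal entries, so that each observation has covariance $BB^T+\Sigma$. Much of the Bayesian literature concerns priors that make individual entries of $B$ small or zero (Carvalho et al., 2008; Bhattacharya and Dunson, 2011; Ročková and George, 2016; Frühwirth-Schnatter et al., 2025).

Let $s$ be the number of variables that load on the factors. The contraction results of Pati et al. (2014), Ohn and Kim (2022) and Ohn et al. (2023) are informative when $s\log G$ is small compared with $n$. In genomics and finance, $s$ is often much larger than $n$.

Ma and Liu (2022), whose article is the closest to ours, found that independent diffuse slabs inflate the loadings in this regime. They proposed to take $\Omega/\sqrt n$ uniform on the Stiefel manifold, and proved consistency for a flat slab with $\Sigma$ and the sparsity pattern known. A more familiar response is to keep normal factors and give each column of $B$ its own scale parameter, following Ghosh and Dunson (2009). Ma and Liu left the consistency of that model and of its sparse modification open. They also asked for a mathematical account of the robustness of orthonormal factors to the prior.

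Later work on this regime includes Chattopadhyay et al. (2024), who approximate the posterior by fixing the factors at a spectral estimate. Kim and Lee (2026) place priors directly on the eigenstructure. Neither treats the exact posterior of (1) under the usual sparse priors.

We show that magnitude inflation is one case of a more general failure, which column scales do not remove.

**(a) An impossibility theorem.** Let the factors be normal, and let the signs of the loadings be independent and symmetric given their magnitudes. This includes every centered Gaussian scale mixture with a diagonal conditional covariance, whatever the joint law of the scales. If the prior does not essentially exclude a given non-elliptical pattern of loadings, there are truths near which the expected posterior mass is $O(n/s)$ (Theorem 4.2). The bound holds in finite samples and needs no densities or moments. The exception for elliptical patterns cannot be removed (Theorem 5.3).

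**(b) A classification of loading priors.** Let $K$ be fixed and $G/n$ be bounded away from zero. Under normal factors, a fixed prior with exchangeable rows can be consistent only if its family of nondegenerate row distributions is closed under invertible linear maps, up to rotation (Theorem 4.4). For conditionally independent symmetric entries and known $K\ge2$, consistency holds exactly for Gaussian entries with unrestricted column scales (Theorem 4.5). Thus the unconstrained Ghosh–Dunson model is consistent and its sparse modification is not.

**(c) A classification of factor laws.** In the same regime, we characterize the right-rotation-invariant factor laws with identity covariance that are consistent under every sufficiently spread loading prior (Theorem 5.2). Even a single prior with conditionally independent non-Gaussian entries requires the factors to be nearly orthogonal, at an exponential rate in $G$ (Theorem 5.1).

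Our main tool is the principle that events of very small prior probability keep small posterior probability. It goes back to Barron (1988); see also Ghosal and van der Vaart (2007) and the remote contiguity of Kleijn (2021). We apply it along orbits of the general linear group, where changing the truth costs only $O(n)$, however large $G$ is. The fact that independent non-Gaussian coordinates determine their own axes underlies independent component analysis (Comon, 1994) and the analysis of varimax by Rohe and Zeng (2023). Here the same fact causes inconsistency.

Section 2 introduces the priors and the notion of consistency. Section 3 explains the mechanism. Section 4 treats normal factors, Section 5 treats modifications of the model, and Section 6 discusses the scope of the results. The proofs are in the Appendix.

## 2 Bayesian factor model and consistency

**Notations.** The rows of $B$, written as column vectors, are $b_1,\dots,b_G$, and $F_B$ is their empirical distribution. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the trace norm is $\|\cdot\|_*$. For an $r\times r$ matrix $S$ with positive eigenvalues, put

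$$\kappa(S)=\tfrac12(\operatorname{tr}S-\log\det S-r).$$

If $x\sim F$, then $F^A$ is the law of $A^Tx$, so that $F_{BA}=(F_B)^A$. We call $F^O$ a *rotation* of $F$ when $O$ is orthogonal. A law on $\mathbb R^r$ is

- *full* if no proper linear subspace carries it;
- *sign-symmetric* if it is invariant under changing the sign of any coordinate;
- *elliptical* if it is an invertible linear image of an orthogonally invariant law.

Weak convergence is metrized by

$$w(F,F')^2=\inf\mathbb E\min\{1,\|x-x'\|^2\},$$

where the infimum is over couplings of $F$ and $F'$.

### 2.1 Prior settings

We write $\Pi$ for the joint law of all unknowns and $Y$ under the Bayesian model. All priors are proper. Unless stated otherwise, we assume the following.

- The number $K$ is fixed, $n\to\infty$, and $G=G_n\ge\gamma n$ for some $\gamma>0$. There is no upper bound on $G$.
- The matrices $B$, $\Omega$ and $\Sigma$ are independent a priori.
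- The $\sigma_j^2$ are independent draws from a fixed inverse gamma law.

As in Ma and Liu (2022), the factor law is *right-invariant*, meaning that $\Omega O$ and $\Omega$ have the same law for every $n\times n$ orthogonal $O$. We can then write

$$\Omega=\sqrt n\,S^{1/2}V,\qquad S=\Omega\Omega^T/n,$$

where $V$ is independent of $S$ and uniform among $K\times n$ matrices with orthonormal rows. For normal factors $nS$ is Wishart. For $\sqrt n$-orthonormal factors $S=I$.

**Definition 2.1.** A loading prior is called

1. *sign-symmetric* if, given all the $|b_{jk}|$, the signs of the nonzero entries are independent and uniform;
2. *exchangeable* if the rows are i.i.d. from a random law $F\sim Q$, where $Q$ does not depend on $n$;
3. *columnwise* if it is exchangeable and $Q$-almost every $F$ is a product of $K$ symmetric laws on $\mathbb R$, none equal to $\delta_0$;
4. *thick* if for every $R\ge1$ there is a $C$ such that, for all large $n$ and all $B_0$ with rows of norm at most $R$,
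$$\Pi\Big(\max_j\|b_j-b_{0j}\|\le \frac1{R\sqrt n}\Big)\ge e^{-CG\log n}.$$

Spike-and-slab, Laplace, Student and horseshoe priors are columnwise when their column-level hyperparameters have a fixed law. That law may make the columns dependent. A prior is thick if, on a hyperparameter event of probability at least $e^{-CG}$, the entries are independent with densities uniformly bounded below on each compact set.

### 2.2 Posterior consistency

The data are always generated from (1) with standard normal factors and parameters $(B_0,\Sigma_0)$. Their law is $P_{B_0,\Sigma_0}$, with expectation $\mathbb E_0$. If $B_0$ has $r\le K$ columns, we measure error up to rotation by

$$d_s(B,B_0)^2=\inf_W\frac1s\sum_{j=1}^G\min\{1,\|b_j-Wb_{0j}\|^2\},\qquad d=d_G.$$

The infimum is over linear isometries $W:\mathbb R^r\to\mathbb R^K$, and $\mathbb R^\infty$ means $\ell^2$.

**Definition 2.2.** A truth is *$R$-bounded* if $\|b_{0j}\|\le R$ and $1/R\le\sigma_{0j}^2\le R$ for all $j$. It is *$R$-regular* if also $B_0^TB_0/G\succeq I/R$. The posterior is *consistent at regular truths* if, for all $R$ and $\epsilon>0$,

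$$\sup\mathbb E_0\,\Pi\big(d(B,B_0)>\epsilon\mid Y\big)\to0,$$

where the supremum is over $R$-regular truths with $K$ columns. Consistency *at bounded truths* is defined likewise. It allows zero columns, and hence an overstated $K$.

For bounded truths, $d\to0$ implies that all but a vanishing fraction of the entries of $BB^T$ are accurate. In the other direction, the inequality $\|C^{1/2}-C_0^{1/2}\|_F^2\le\|C-C_0\|_*$ of Powers and Størmer (1970) gives

$$d_s(B,B_0)^2\le\frac{\|BB^T-B_0B_0^T\|_*}{s}\le\frac{2K\,\|BB^T-B_0B_0^T\|}{s}.$$

Our negative results therefore also hold for $BB^T/s$ in trace norm and, for fixed $K$, in operator norm.

## 3 The forced orthogonality phenomenon

### 3.1 A two-block example

We begin with an informal calculation. Let the rows of $B_*$ be spread evenly over $\pm e_1,\pm e_2$, so that each variable loads on exactly one of two factors. Sparse priors are designed to favor such matrices.

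Now take the truth $B_0=B_*A$, where the rows of $A$ are linearly independent, not orthogonal, and of different lengths. The two blocks of variables are then correlated, and the signal has two explanations:

$$(B_*A)\,\Omega_0=B_*\,(A\Omega_0).$$

In the first, the factors are typical. However, the rows of $B_*A$ are not sign-symmetric in any orthonormal basis, and a sign-symmetric prior gives such matrices probability $e^{-cG}$. In the second, the loadings are typical and the factors are correlated in the sample. The normal factor law penalizes this by about $e^{-n\kappa(AA^T)}$.

When $G\gg n$ the second penalty is far smaller. The posterior then prefers $B_*$ to the truth, although $B_*B_*^T$ has no covariance between the blocks. Column scales do not help, because they can absorb only a diagonal $A$.

### 3.2 Events that remain unlikely after seeing the data

The following lemma makes this comparison rigorous without evaluating a marginal likelihood.

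**Lemma 3.1.** *Let $\mathcal E$ be an event concerning the unknowns and $Y$. Let $\mathcal F$ be an event concerning the unknowns, with $\Pi(\mathcal F)>\Pi(\mathcal E)$, and let $m_{\mathcal F}$ be the law of $Y$ under $\Pi(\cdot\mid\mathcal F)$. For every law $P$ of $Y$ with $\mathrm{KL}(P\|m_{\mathcal F})<\infty$,*

$$\mathbb E_P\,\Pi(\mathcal E\mid Y)\le\frac{\mathrm{KL}(P\|m_{\mathcal F})+\log2}{\log\{\Pi(\mathcal F)/\Pi(\mathcal E)\}}. \tag{2}$$

*Moreover, if $B=(B',B'')$, where $B'$ has $r$ columns, then for every invertible $r\times r$ matrix $A$,*

$$\mathrm{KL}(P_{B'A,\Sigma}\,\|\,P_{B,\Sigma})\le n\kappa(AA^T)+\frac n2\|\Sigma^{-1/2}B''\|_F^2. \tag{3}$$

The first term of (3) depends neither on $G$ nor on $B$.

## 4 Posterior dependence on the loading prior

The factors are normal throughout this section.

### 4.1 Sign-symmetric priors

Call an invertible matrix $A$ *oblique for* $F$ if no rotation of $F^A$ is sign-symmetric. The matrices in Section 3.1 are oblique for the uniform law on $\pm e_1,\pm e_2$.

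**Lemma 4.1.** *Let $F$ be a full law on $\mathbb R^r$, with $r\ge2$.*

*(a) If $F$ is not elliptical, then Lebesgue-almost every $A$ is oblique for $F$.*

*(b) If $F$ is elliptical and has independent coordinates, then it is Gaussian.*

To describe a matrix in which about $s$ rows follow $F$ and the others are near zero, put

$$w_s(B,F)=\sqrt{G/s}\;\,w\Big(F_B,\ \frac sGF+\Big(1-\frac sG\Big)\delta_0\Big).$$

The next theorem uses none of the standing assumptions listed in Section 2.1.

**Theorem 4.2.** *Let $F$ be a full law on $\mathbb R^r$ and let $A$ be oblique for $F$. There are $\epsilon,c,C>0$, depending only on $F$ and $A$, with the following property.*

*Let $n\ge1$, $1\le s\le G$, $r\le K\le\infty$ and $L\ge0$. Take any prior on $(B,\Sigma)$ whose loading marginal is sign-symmetric, with square-summable rows. Write $B=(B',B'')$, where $B'$ has $r$ columns. Let $\mathcal F$ be a set of pairs $(B,\Sigma)$ with $\Pi(\mathcal F)\ge e^{-cs}$, on which*

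$$w_s(B',F)\le\epsilon,\qquad \|\Sigma^{-1/2}B''\|_F^2\le L.$$

*Draw $(B_*,\Sigma_*)$ from the prior conditioned on $\mathcal F$, and take $(B_0,\Sigma_0)=(B_*'A,\Sigma_*)$ as the truth. Then, on average over this draw,*

$$\mathbb E_0\,\Pi\big(d_s(B,B_0)\le\epsilon\mid Y\big)\le C(1+L)\,\frac ns .$$

In particular, the bound holds for at least one deterministic truth of this form. When $r=K$ we may take $L=0$. The truth then differs from a draw of the prior, conditioned on $\mathcal F$, only in that its factors have covariance $AA^T$.

**Definition 4.1.** A sequence of priors *charges* a law $F$ on $\mathbb R^K$ if for all $\epsilon,c>0$ there is an $R$ such that, for all large $n$,

$$\Pi\big((B,\Sigma)\text{ is $R$-bounded},\ w(F_B,F)\le\epsilon\big)\ge e^{-cG}.$$

**Corollary 4.3.** *Let $G/n\to\infty$. In each case below there are $R,\epsilon>0$ and a sequence of $R$-regular truths along which*

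$$\mathbb E_0\,\Pi\big(d(B,B_0)\le\epsilon\mid Y\big)=O(n/G).$$

*(a) The number $K\ge2$ is fixed, and the priors are sign-symmetric and charge a full non-elliptical law. This includes the prior of Ročková and George (2016) and the modified Ghosh–Dunson prior of Ma and Liu (2022), with fixed and distinct spike and slab parameters and with $\alpha$ fixed or equal to $1/G$.*

*(b) The prior is the multiplicative gamma process with $K\in\{2,3,\dots,\infty\}$ columns. That is, $b_{jk}=t_{jk}(\delta_1\cdots\delta_k)^{-1/2}$ with independent $t_{jk}\sim t_\nu$, $\delta_1\sim\mathrm{Ga}(a_1,1)$ and $\delta_l\sim\mathrm{Ga}(a_2,1)$ for $l\ge2$, where $\nu>2$ and $a_2>2$. Here the truths have exactly two factors.*

Theorem 4.2 also applies when $s=o(G)$. Consider a fixed $K\ge2$, a point-mass spike, a fixed symmetric slab density, and independent fixed beta priors on the inclusion probabilities. With prior probability at least a negative power of $G$, all inclusion probabilities lie within a given small relative error of $s/(KG)$. Typically, only $o(s)$ rows then have two nonzero entries. Hence $w_s(B,F)$ is small, where $F$ picks a coordinate axis at random and draws from the slab along it. This law is full and not elliptical, so the posterior misses some truths whenever $s\gg n+\log G$.

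### 4.2 Exchangeable priors

For exchangeable priors we can drop sign symmetry and allow any positive lower bound on $G/n$. We write $\operatorname{supp}Q$ for the support of $Q$ in the weak topology.

**Theorem 4.4.** *Suppose that the loading prior is exchangeable and that the posterior is consistent at regular truths. Then, for every full $F\in\operatorname{supp}Q$ and every invertible $A$, some rotation of $F^A$ lies in $\operatorname{supp}Q$.*

Taking $A$ to be a multiple of the identity shows that no fixed full law for i.i.d. rows is consistent. This is the magnitude problem of Ma and Liu, and it does not require a diffuse slab. The remaining matrices $A$ constrain the shape of the prior.

**Theorem 4.5.** *Let $K\ge2$ and let the loading prior be columnwise. The posterior is consistent at regular truths if and only if both of the following hold.*

*(i) $Q$-almost every $F$ equals $\mathcal N(0,D^2)$ for some $D=\mathrm{diag}(d_1,\dots,d_K)$ with $d_k>0$.*

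*(ii) A uniformly random permutation of $(d_1,\dots,d_K)$ falls in every nonempty open subset of $(0,\infty)^K$ with positive probability.*

The Ghosh–Dunson model satisfies both conditions when no triangular constraint is imposed, which is the version described by Ma and Liu. It is therefore consistent with $\Sigma$ unknown, however fast $G$ grows. Adding a spike, or any nondegenerate independent local scale for each entry, destroys consistency.

## 5 Model modifications that restore consistency

### 5.1 Changing the factor law

Ma and Liu remark that orthonormality is one of several ways to control $S=\Omega\Omega^T/n$. We first show that control at exponential speed $G$ is necessary, even if only one loading prior is of interest.

**Theorem 5.1.** *Suppose that the loading prior is exchangeable, the factor law is right-invariant, and the posterior is consistent at regular truths. Let $\mathcal C$ be a compact set of positive definite matrices. Assume that for each $S_*\in\mathcal C$ there is a full $F\in\operatorname{supp}Q$ such that no rotation of $F^{S_*^{1/2}}$ lies in $\operatorname{supp}Q$. Then, for some $c>0$ and all large $n$,*

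$$\Pi(S\in\mathcal C)\le e^{-cG}.$$

*The assumption on $\mathcal C$ holds in each of the following cases.*

*(a) The prior is columnwise, some full $F\in\operatorname{supp}Q$ has no Gaussian coordinate, and $\mathcal C$ contains no diagonal matrix.*

*(b) The loadings are i.i.d. from a fixed symmetric law other than $\delta_0$, and $I\notin\mathcal C$.*

Normal factors control $S$ only at speed $n$. The next theorem gives the exact requirement for robustness to the loading prior.

**Theorem 5.2.** *Let the factor law be right-invariant with $\mathbb ES=I$. The following are equivalent.*

*(i) For every thick loading prior, the posterior is consistent at bounded truths.*

*(ii) For every $\epsilon>0$,*
$$\frac{\log\Pi(\|S-I\|>\epsilon)}{G\log n}\to-\infty .$$

The $\sqrt n$-orthonormal model satisfies (ii) for every $G$. It is therefore consistent under every thick prior, with $\Sigma$ and the sparsity pattern unknown and with $K$ possibly overstated. This direction is a prior mass argument of a familiar kind. The converse shows that every equally robust factor law in this class is nearly orthonormal outside an event of probability $\exp\{-\omega(G\log n)\}$.

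### 5.2 Changing the loading prior

Theorem 4.4 suggests replacing the column scales by a full matrix. This construction is familiar from parameter expansion (Liu et al., 1998; Ročková and George, 2016) and from models with correlated factors (Conti et al., 2014). We include it because it shows that the conditions of Section 4 are sharp.

**Theorem 5.3.** *Let the factors be normal and let $B=Z\Psi^{1/2}$, where $Z$ has a thick prior. Let $\Psi$ be an independent positive definite matrix with density proportional to*

$$(\operatorname{tr}\Psi+\operatorname{tr}\Psi^{-1})^{-K^2}\det(\Psi)^{-(K+1)/2}.$$

*Then the posterior is consistent at bounded truths.*

*Consequently, let $K\ge2$ and $G/n\to\infty$, and let $F$ be a full law on $\mathbb R^K$. Some sequence of sign-symmetric priors is consistent at regular truths and charges a rotation of $F$ if and only if $F$ is elliptical.*

In this construction sparsity is imposed on $Z$, the matrix of loadings on correlated factors. The matrix $B$ need not be sparse in any orthonormal basis.

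## 6 Discussion

A sparse prior combined with normal factors asserts that the loadings are simple in a basis in which the factors are uncorrelated. When the truth admits no such basis, the model must give up one of these assertions. The first is enforced once for each variable and the second once for each observation, so for $s\gg n$ it is the second that gives way. Consistency can be restored by making the rows elliptical with unrestricted scales, by allowing correlated factors, or by enforcing orthonormality at an exponential speed that grows with $G$.

The negative results do not say that the posterior fails at every truth. The synthetic loadings of Ma and Liu, for example, are sparse in the basis in which their factors are independent. Our theorems are compatible with the good performance they report for the modified Ghosh–Dunson model on that example.

Several questions remain. Theorem 4.5 assumes that $K$ is known and does not cover triangular constraints. For infinitely many columns we prove failure in $d_s$ and in trace norm, but not in operator norm. We have not studied the size of the bias when $s=o(n)$, or the coverage of credible intervals under the consistent models.

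# Appendix

## A Mathematical proofs

Let $\chi(x)=x/\max(1,\|x\|)$. This map commutes with linear isometries and satisfies

$$\|\chi(x)-\chi(x')\|\le2\min\{1,\|x-x'\|\}.$$

If $F$ is full, then $\int\chi\chi^T\,dF$ is positive definite. Since $xx^T\succeq\chi(x)\chi(x)^T$, the smallest eigenvalue of $B^TB/G$ is bounded below whenever $F_B$ is close enough to a rotation of $F$. This is how we verify regularity of the truths below.

We also use $w(F^A,H^A)\le\max(1,\|A\|)\,w(F,H)$, and write

$$U_\epsilon(H)=\{F:\ w(F,H^O)<\epsilon\text{ for some orthogonal }O\}.$$

### A.1 Proof of Lemma 3.1

Let $\varphi(Y)=\Pi(\mathcal E\mid Y)$, and put $p=\int\varphi\,dP$ and $q=\int\varphi\,dm_{\mathcal F}$. The marginal law $m$ of $Y$ satisfies $m\ge\Pi(\mathcal F)m_{\mathcal F}$ and $\int\varphi\,dm=\Pi(\mathcal E)$. Hence $q\le\Pi(\mathcal E)/\Pi(\mathcal F)$. The data processing inequality, applied to a coin with success probability $\varphi(Y)$, gives

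$$\mathrm{KL}(P\|m_{\mathcal F})\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge p\log\frac1q-\log2 .$$

This proves (2).

For (3), compare two laws of $(\Omega',\Omega'',Y)$. In both, $\Omega''$ is standard normal and independent of $\Omega'$. In the first, $\Omega'$ has i.i.d. $\mathcal N(0,AA^T)$ columns and $Y=B'\Omega'+\Sigma^{1/2}E$. In the second, $\Omega'$ is standard normal and $Y=B'\Omega'+B''\Omega''+\Sigma^{1/2}E$. By the chain rule, their divergence equals the right side of (3). Their $Y$-marginals are the two laws on the left side. ∎

### A.2 Proof of Lemma 4.1

Let $\mathcal G$ be the set of linear maps that preserve $F$. These maps are invertible because $F$ is full, so $\mathcal G$ is a closed group. It is compact, as in Billingsley (1966). Indeed, suppose that $T_m\in\mathcal G$, $\|T_m\|\to\infty$ and $T_m/\|T_m\|\to T$. Then $\|T_mx\|\to\infty$ outside $\ker T$, a set of positive $F$-measure. This contradicts $T_mx\sim F$. Thus $\mathcal G$ preserves an inner product.

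(a) A linear change of coordinates preserves null sets of matrices $A$, so we may assume that $\mathcal G$ consists of orthogonal maps. For a unit vector $u$ let $\rho_u=I-2uu^T$, and put $\mathcal U=\{u:\rho_u\in\mathcal G\}$. For each $t>0$ and $z\in\mathbb R^r$, the function

$$u\mapsto\int_{\|x\|\le t}\big(e^{iz^T\rho_ux}-e^{iz^Tx}\big)\,dF(x)$$

is real analytic on the connected unit sphere and vanishes on $\mathcal U$. If $\mathcal U$ had positive measure, all these functions would vanish identically. Every reflection would then preserve $F$, and $F$ would be elliptical. So $\mathcal U$ is a null set.

Suppose that $A$ is invertible and not oblique. Then $T=O^TA^T$ maps $F$ to a sign-symmetric law for some orthogonal $O$. Put $u_k=T^{-1}e_k$. The map $T^{-1}\rho_{e_k}T$ lies in $\mathcal G$, so it is orthogonal. It negates $u_k$ and fixes $u_l$ for $l\ne k$. Hence the $u_k$ are mutually orthogonal, and $u_k/\|u_k\|\in\mathcal U$.

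Also $u_k^TAA^Tu_l=e_k^Te_l$, so the $u_k$ form an eigenbasis of $AA^T$. For a standard Gaussian matrix $A$, the matrix $AA^T$ almost surely has simple spectrum, and its leading eigendirection is uniformly distributed. Almost surely that direction is not in $\mathcal U$.

(b) We use the Darmois–Skitovich theorem (Kagan et al., 1973). It states that if $x_1,\dots,x_r$ are independent and the sums $\sum a_kx_k$ and $\sum a'_kx_k$ are independent, then $x_k$ is Gaussian whenever $a_ka'_k\ne0$.

Write $x=Tz$ with $z$ orthogonally invariant. For every $O\in SO(r)$, the vector $TOT^{-1}x$ has law $F$, and so has independent coordinates. Each entry of $TOT^{-1}$ is a nonzero analytic function on $SO(r)$. Some $O$ therefore makes all entries nonzero, and every $x_k$ is Gaussian. ∎

### A.3 Proof of Theorem 4.2

Put $H=F^A$, and let $WH$ denote its image under an isometry $W:\mathbb R^r\to\mathbb R^K$. We first find $\epsilon_0,c_0,s_0>0$, depending only on $H$, such that

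$$\mathcal E=\{B:\ w_s(B,WH)<\epsilon_0\text{ for some }W\}\quad\text{satisfies}\quad\Pi(\mathcal E)\le e^{-c_0s}\quad\text{for }s\ge s_0. \tag{4}$$

**Step 1: test functions.** For each orthogonal $O$, the law of $Ox$ with $x\sim H$ is not sign-symmetric. It therefore gives nonzero mean to some Lipschitz function that is odd in one coordinate and has compact support in $\mathbb R^r\setminus\{0\}$. By compactness of the orthogonal group, there are finitely many such functions $h_1,\dots,h_m$ and an $\eta>0$ with

$$\max_i\Big|\int h_i(Ox)\,dH(x)\Big|\ge2\eta\quad\text{for every orthogonal }O. \tag{5}$$

We normalize each $h_i$ to be $1$-Lipschitz and bounded by $1$. All of them vanish on $\{\|x\|<\rho\}$ for some $\rho\in(0,1]$.

Let $\lambda>0$ be the smallest eigenvalue of $\Lambda_H=\int\chi\chi^TdH$. Choose $\epsilon_0<\min(1/2,\lambda/14)$ so small that

$$2\epsilon_0\sqrt{1+4/\rho^2}+\int\min\{2,\,14\epsilon_0\|x\|/\lambda\}\,dH(x)\le\eta. \tag{6}$$

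**Step 2: consequences of $\mathcal E$.** Let $B\in\mathcal E$. Couple a uniformly chosen row $b$ with $x\sim(s/G)H+(1-s/G)\delta_0$ so that

$$\big\langle\min\{1,\|b-Wx\|^2\}\big\rangle\le\epsilon_0^2,\qquad\text{where }\langle\cdot\rangle=(G/s)\,\mathbb E(\cdot).$$

Since $\langle\|\chi(x)\|^2\rangle\le1$, the triangle inequality gives

$$\frac1s\sum_j\|\chi(b_j)\|^2\le(1+2\epsilon_0)^2\le4. \tag{7}$$

Put $\Lambda=s^{-1}\sum_j\chi(b_j)\chi(b_j)^T$. By the Cauchy–Schwarz inequality,

$$\|\Lambda-W\Lambda_HW^T\|_F\le\big\langle\|\chi(b)-\chi(Wx)\|\,(\|\chi(b)\|+\|\chi(x)\|)\big\rangle\le6\epsilon_0. \tag{8}$$

**Step 3: typical signs.** Condition on the magnitudes of all entries. We may assume (7), since it involves only the magnitudes and $\mathcal E$ is impossible otherwise. The rows are now independent.

The conditional mean of $\Lambda$ is its diagonal part $\bar\Lambda$, which is determined by the magnitudes. Independence gives

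$$\mathbb E\|\Lambda-\bar\Lambda\|_F^2\le s^{-2}\sum_j\|\chi(b_j)\|^4\le4/s.$$

Changing the signs in row $j$ changes $\|\Lambda-\bar\Lambda\|_F$ by at most $2\|\chi(b_j)\|^2/s$. The squares of these bounds sum to at most $16/s$. For $s\ge16/\epsilon_0^2$, the bounded differences inequality (McDiarmid, 1989) gives

$$\Pr\big(\|\Lambda-\bar\Lambda\|_F>\epsilon_0\big)\le e^{-\epsilon_0^2s/32}. \tag{9}$$

Let $P_1:\mathbb R^K\to\mathbb R^r$ select the coordinates of the $r$ largest diagonal entries of $\bar\Lambda$, with ties broken by index. Let $P_2$ select the remaining coordinates. Put

$$T_i=\frac1s\sum_jh_i(P_1b_j).$$

The summands are independent, symmetric and bounded by $1$. They vanish unless $\|b_j\|\ge\rho$, which by (7) holds for at most $4s/\rho^2$ rows. Hoeffding's inequality gives

$$\Pr\big(\max_i|T_i|\ge\eta\big)\le2m\,e^{-\eta^2\rho^2s/8}. \tag{10}$$

**Step 4: typical signs exclude $\mathcal E$.** Suppose that $B\in\mathcal E$ and $\|\Lambda-\bar\Lambda\|_F\le\epsilon_0$. By (8), we have $\|\bar\Lambda-W\Lambda_HW^T\|\le7\epsilon_0$. The second matrix has rank $r$, so Weyl's inequality gives $\|P_2\bar\Lambda P_2^T\|\le7\epsilon_0$. Therefore

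$$\lambda\|P_2W\|^2\le\|P_2W\Lambda_HW^TP_2^T\|\le14\epsilon_0 .$$

Since $(P_1W)^TP_1W=I-(P_2W)^TP_2W$, the orthogonal polar factor $O$ of $P_1W$ satisfies $\|P_1W-O\|\le14\epsilon_0/\lambda$.

The difference $|h_i(P_1b)-h_i(P_1Wx)|$ is at most $2\min\{1,\|b-Wx\|\}$. It vanishes unless $\|b\|\ge\rho$ or $x\ne0$. By the Cauchy–Schwarz inequality,

$$\Big|T_i-\int h_i(P_1Wx)\,dH(x)\Big|\le2\epsilon_0\sqrt{1+4/\rho^2}.$$

Replacing $P_1W$ by $O$ and using (6), we obtain $|T_i-\int h_i(Ox)\,dH(x)|\le\eta$ for every $i$. By (5), $\max_i|T_i|\ge\eta$. Thus $\mathcal E$ is contained in the union of the events in (9) and (10), which proves (4).

**Step 5: the posterior.** Take $c=c_0/2$ and $\epsilon=\epsilon_0/(3+\|A\|)$. For every truth in the theorem, $w_s(B_0,H)\le\max(1,\|A\|)\epsilon$. The triangle inequality then gives $\{d_s(B,B_0)\le\epsilon\}\subset\mathcal E$.

Let $P$ be the mixture of $P_{B_*'A,\Sigma_*}$ over $\Pi(\cdot\mid\mathcal F)$. Joint convexity and (3) give $\mathrm{KL}(P\|m_{\mathcal F})\le n\kappa(AA^T)+nL/2$. For $s\ge s_0$, inequality (2) yields

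$$\mathbb E_P\,\Pi(\mathcal E\mid Y)\le\frac{n\kappa(AA^T)+nL/2+\log2}{c_0s/2}.$$

For $s<s_0$ the theorem is trivial once $C\ge s_0$. ∎

### A.4 Proof of Corollary 4.3

Write $F_{|R}$ for $F$ conditioned on $\{\|x\|\le R\}$.

**Lemma A.1.** *(a) Let the rows be i.i.d. from a random law with distribution $Q_n$. Suppose that $-\log Q_n(U)=o(G)$ for every neighborhood $U$ of $F$. If $F(\|x\|=R)=0$ and $p_R=F(\|x\|\le R)>0$, then for every $\delta>0$,*

$$\liminf\frac1G\log\Pi\Big(\max_j\|b_j\|\le R,\ w(F_B,F_{|R})<\delta\Big)\ge\log p_R .$$

*In particular, the priors charge $F$.*

*(b) If the prior is exchangeable and no rotation of $H$ lies in $\operatorname{supp}Q$, then there are $\epsilon_0,c_0>0$ such that $\Pi(F_B\in U_{\epsilon_0}(H))\le e^{-c_0G}$ for large $G$.*

*Proof.* (a) Fix $t\in(0,p_R)$. Every $F'$ in a small neighborhood of $F$ gives the ball mass at least $p_R-t$ and satisfies $w(F'_{|R},F_{|R})<\delta/2$. Given such an $F'$, all rows lie in the ball with probability at least $(p_R-t)^G$. On that event they are i.i.d. from $F'_{|R}$.

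Empirical distributions converge in $w$ in probability, uniformly over laws on a fixed ball, by a finite partition and Chebyshev's inequality. Letting $t\to0$ proves the bound. As $R\to\infty$, we have $p_R\to1$, $F_{|R}\to F$ and $\Pi(1/R\le\sigma_1^2\le R)\to1$. Hence $F$ is charged.

(b) For each rotation $H'$ of $H$, there are $\eta>0$ and finitely many continuous functions with $|h_i|\le1$ such that

$$\max_i\Big|\int h_i\,dF-\int h_i\,dH'\Big|\ge2\eta\quad\text{for all }F\in\operatorname{supp}Q.$$

By Hoeffding's inequality, $F_B$ lies in the open set $\{F:\max_i|\int h_i\,d(F-H')|<\eta\}$ with probability at most $2e^{-\eta^2G/2}$. Finitely many such sets cover the compact set of rotations of $H$. Their union contains $U_{\epsilon_0}(H)$ for some $\epsilon_0>0$. ∎

For part (a) of the corollary, choose an oblique $A$ by Lemma 4.1. Apply Theorem 4.2 with $s=G$, $r=K$ and $L=0$. For $\mathcal F$ take the event in Definition 4.1, with a radius small enough to ensure regularity.

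In the two named priors the rows are conditionally i.i.d. from a product of symmetric non-Gaussian laws. The inclusion probabilities are products of $\mathrm{Beta}(\alpha,1)$ variables. When $\alpha=1/G$, these variables have density at least $1/G$. In both cases for $\alpha$, a fixed neighborhood of an interior hyperparameter value has probability at least a constant times $G^{-K}$. Lemmas A.1(a) and 4.1(b) therefore apply.

For part (b), let $F=t_\nu\otimes t_\nu$. Choose $A$ by Lemma 4.1, and take $\epsilon$ and $c$ from Theorem 4.2. Apply Lemma A.1(a) to the first two columns $B'$, conditionally on $\delta_1,\delta_2\in[1/2,2]$. For any small $\epsilon'\le\epsilon$, there is an $R$ such that the event

$$\delta_1,\delta_2\in[1/2,2],\qquad(B',\Sigma)\text{ is $R$-bounded},\qquad w(F_{B'},F)\le\epsilon'$$

has probability at least $e^{-cG/2}$ for large $G$. This suffices when $K=2$.

For $K\ge3$, put

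$$X=\sum_j\sum_{k\ge3}\frac{t_{jk}^2}{\delta_4\cdots\delta_k},$$

where an empty product equals $1$. Since $\nu>2$ and $a_2>2$, we have $\mathbb EX\le C_1G$. The events $\{X\le2C_1G\}$ and $\{\delta_3\ge cG/4\}$ have probabilities at least $1/2$ and $e^{-cG/4}$. They are independent of each other and of the preceding event.

The intersection $\mathcal F$ of the three events thus has probability at least $e^{-cG}$ for large $G$. On $\mathcal F$,

$$\|\Sigma^{-1/2}B''\|_F^2\le\frac{RX}{\delta_1\delta_2\delta_3}\le\frac{32RC_1}{c}.$$

Theorem 4.2 applies with $r=2$ and constant $L$. ∎

### A.5 Proof of Theorem 4.4

Define

$$J(H)=\sup_{\epsilon>0}\ \limsup_{n\to\infty}\ -\frac1G\log\Pi\big(F_B\in U_\epsilon(H)\big).$$

This quantity is unchanged when $H$ is rotated. We will show that consistency prevents it from increasing under any invertible linear map. In Steps 1–3, $H$ is full and compactly supported, with $J(H)<\infty$.

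**Step 1: restriction to bounded parameters.** Let $H$ be supported in the ball of radius $R-1$. Take a small $\delta>0$ and put $m=\lceil(1-\delta^2)G\rceil$. Let $z(F)$ be the probability that $m$ independent draws from $F$ all have norm at most $R$ and have empirical law in $U_{2\delta}(H)$.

If $F_B\in U_\delta(H)$, then fewer than $\delta^2G$ rows have norm above $R$. Also, the empirical law of any $m$ rows is within distance $\delta$ of $F_B$. Hence

$$\Pi\big(F_B\in U_\delta(H)\big)\le\binom Gm\int z\,dQ .$$

On the other hand, $z(F)\le F(\|x\|\le R)^m$. With Jensen's inequality, this gives

$$\begin{aligned}
\Pi\Big(\max_j\|b_j\|\le R,\ F_B\in U_{3\delta}(H)\Big)
&\ge\int z(F)\,F(\|x\|\le R)^{G-m}\,dQ(F)\\
&\ge\int z^{G/m}\,dQ\ \ge\ \Big(\int z\,dQ\Big)^{G/m}.
\end{aligned}$$

As $\delta\to0$, both $G^{-1}\log\binom Gm$ and $G/m-1$ tend to zero uniformly in $G$. Restricting all variances to $[1/R',R']$ multiplies the probability by $\Pi(1/R'\le\sigma_1^2\le R')^G$. Thus, for each $t>0$ and all sufficiently small $\delta$, there is an $R'$ such that

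$$\mathcal F=\{(B,\Sigma)\text{ is $R'$-bounded},\ F_B\in U_{3\delta}(H)\}$$

has probability at least $e^{-G(J(H)+t)}$ for large $n$.

**Step 2: one linear map.** Fix an invertible $A$ and $\epsilon>0$. Take $\delta$ so small that also $3\delta\max(1,\|A\|)\le\epsilon/3$. For $(B_*,\Sigma_*)\in\mathcal F$, choose an orthogonal $O$ with $w(F_{B_*O},H)<3\delta$. Taking the first such $O$ in a fixed dense sequence makes the choice measurable. Use the truth $(B_0,\Sigma_0)=(B_*OA,\Sigma_*)$.

For small $\delta$ these truths are regular with a common constant. They satisfy

$$\{d(B,B_0)\le\epsilon/3\}\subset\mathcal E:=\{F_B\in U_\epsilon(H^A)\}.$$

Let $P$ be their mixture over $\Pi(\cdot\mid\mathcal F)$. Consistency gives $\mathbb E_P\Pi(\mathcal E\mid Y)\ge1/2$ for large $n$. By (3) and convexity, $\mathrm{KL}(P\|m_{\mathcal F})\le n\kappa(AA^T)$. Hence (2) implies

$$\log\frac{\Pi(\mathcal F)}{\Pi(\mathcal E)}\le2n\kappa(AA^T)+2\log2 .$$

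Divide by $G\ge\gamma n$. Since $t$ and $\epsilon$ are arbitrary,

$$J(H^A)\le J(H)+\frac2\gamma\,\kappa(AA^T). \tag{11}$$

**Step 3: many small maps.** Let $T=(AA^T)^{1/2}$, so that $H^A$ is a rotation of $H^T$. Apply (11) a total of $k$ times with the matrix $T^{1/k}$. All intermediate laws are full and compactly supported, so

$$J(H^A)\le J(H)+\frac{2k}\gamma\,\kappa(T^{2/k}).$$

Since $\kappa(T^{2/k})=O(k^{-2})$, letting $k\to\infty$ gives $J(H^A)\le J(H)$.

**Step 4: conclusion.** Let $F\in\operatorname{supp}Q$ be full, and let $R\to\infty$ through values with $F(\|x\|=R)=0$. For large $R$ the law $F_{|R}$ is full. Step 3 and Lemma A.1(a) give

$$J\big((F_{|R})^A\big)\le J(F_{|R})\le-\log p_R\to0 .$$

Suppose that no rotation of $F^A$ lies in $\operatorname{supp}Q$. Since $(F_{|R})^A\to F^A$, Lemma A.1(b) gives $J((F_{|R})^A)\ge c_0$ for large $R$. This is a contradiction. ∎

### A.6 A lemma for the positive results

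We say that a quantity converges *a posteriori* if it converges in probability when $Y\sim P_{B_0,\Sigma_0}$ and the unknowns are drawn from the posterior. Tightness is understood in the same way.

**Lemma A.2.** *Let the loading prior be thick. Let the factor law be right-invariant, with $\Pi(\|S-I\|\le1/2)\ge1/2$ for large $n$. Along every sequence of $R$-bounded truths, the following hold.*

*(a) If $\log\Pi(\mathcal E_n)/(G\log n)\to-\infty$, then $\mathbb E_0\Pi(\mathcal E_n\mid Y)\to0$. The events may involve $Y$.*

*(b) A posteriori, $d(BS^{1/2},B_0)\to0$.*

*(c) If $S\to I$ a posteriori, then $d(B,B_0)\to0$ a posteriori.*

*Proof.* Write the true factors as $\Omega_0=\sqrt nS_0^{1/2}V_0$. Since $S_0\to I$ in probability, we may condition on $\Omega_0$ and assume $\|S_0-I\|\le1/2$. Let $P$ be the conditional law of $Y$. Constants $C$ below do not depend on $n$ or on $\delta$.

(a) Let $\mathcal F$ be the event that $\|S-I\|\le1/2$, that $\|V-V_0\|\le n^{-1/2}$, and that for all $j$,

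$$\|b_j-S^{-1/2}S_0^{1/2}b_{0j}\|\le n^{-1/2},\qquad|\sigma_j^2-\sigma_{0j}^2|\le n^{-1/2}.$$

For $t\le1$, the Stiefel manifold has a $t$-net in operator norm with at most $(3/t)^{nK}$ points. By homogeneity, each ball of radius $t$ has measure at least $(t/3)^{nK}$. Together with thickness and $n\le G/\gamma$, this gives $\Pi(\mathcal F)\ge e^{-CG\log n}$.

On $\mathcal F$, every row of $B\Omega-B_0\Omega_0$ has norm at most $C$. The divergence of $P$ from the model law at any point of $\mathcal F$ is therefore at most $CG$. By convexity, $\mathrm{KL}(P\|m_{\mathcal F})\le CG$. Now apply (2).

(b) Fix $\delta>0$. Under $\Pi$, the matrix $E=\Sigma^{-1/2}(Y-B\Omega)$ is standard normal. Write $E_j$ for its rows. We use the bound $\Pr(\|E\|>\sqrt n+\sqrt G+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001) and the Chernoff bound $\Pr(\|E_j\|^2<n/2)\le e^{-n/16}$. For large $n$ they give

$$\Pi\big(\|E\|>\delta\sqrt{nG}\big)\le e^{-\delta^2nG/8},\qquad
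\Pi\big(\#\{j:\|E_j\|^2<n/2\}>\delta^2G\big)\le2^Ge^{-\delta^2nG/16}.$$

By (a), both events have vanishing probability a posteriori. Also, with probability tending to one, the true standardized noise satisfies $\|E_0\|\le\delta\sqrt{nG}$, and at most $\delta^2G$ rows of $Y$ have $\|Y_j\|^2>Cn$. We work on the event where all four of these bounds hold.

Let $\mathcal I$ be the set of $j$ with

$$\|E_j\|^2\ge n/2,\qquad\|VE_j\|^2\le n/4,\qquad\|Y_j\|^2\le Cn.$$

Since $\sum_j\|VE_j\|^2\le K\delta^2nG$, at most $(4K+2)\delta^2G$ indices lie outside $\mathcal I$. For $j\in\mathcal I$, the identity $(I-V^TV)Y_j=\sigma_j(I-V^TV)E_j$ gives $\sigma_j^2\le4C$.

Restricted to the rows in $\mathcal I$, the matrix

$$B\Omega-B_0\Omega_0=\Sigma_0^{1/2}E_0-\Sigma^{1/2}E$$

thus has operator norm at most $C\delta\sqrt{nG}$. Its rank is at most $2K$, so its squared Frobenius norm is at most $C\delta^2nG$.

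Let $N_{\mathcal I}$ and $N_{0,\mathcal I}$ consist of the rows in $\mathcal I$ of $BS^{1/2}$ and $B_0S_0^{1/2}$. Since $\|V_0V^T\|\le1$,

$$\begin{aligned}
\min_O\|N_{\mathcal I}-N_{0,\mathcal I}O\|_F^2
&=\|N_{\mathcal I}\|_F^2+\|N_{0,\mathcal I}\|_F^2-2\|N_{\mathcal I}^TN_{0,\mathcal I}\|_*\\
&\le\|N_{\mathcal I}V-N_{0,\mathcal I}V_0\|_F^2\le C\delta^2G .
\end{aligned}$$

Hence $d(BS^{1/2},B_0S_0^{1/2})\le C\delta$. Since $\delta$ is arbitrary and $S_0\to I$, this proves (b).

(c) By (b), all but a vanishing fraction of the rows of $BS^{1/2}$ have norm at most $R+1$. Multiplication by $S^{-1/2}$ moves these rows by at most $(R+1)\|S^{-1/2}-I\|$. ∎

### A.7 Proof of Theorem 4.5

**Necessity.** Independence and symmetry of the coordinates are preserved under weak limits. Every member of $\operatorname{supp}Q$ is therefore a sign-symmetric product law.

Let $F\in\operatorname{supp}Q$ be full, as $Q$-almost every $F$ is. By Theorem 4.4, no matrix is oblique for $F$. By Lemma 4.1, $F$ is Gaussian, which proves (i).

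Every nondegenerate centered Gaussian law has the form $F^A$, so it has a rotation in $\operatorname{supp}Q$. That rotation has a diagonal covariance matrix with the same eigenvalues in some order. This proves (ii).

**Sufficiency.** Under (i) the prior is thick. By Lemma A.2(c), it suffices to show that $S\to I$ a posteriori along every sequence of $R$-regular truths.

*Step 1: a Markov chain.* Introduce an independent Haar orthogonal matrix $O$ and write $\Omega=\sqrt nS^{1/2}OV$. This does not change the model. Put

$$N=BS^{1/2}O,\qquad\Phi=O^TS^{1/2}D^2S^{1/2}O .$$

Given $(D,S,O)$, the rows of $N$ are i.i.d. $\mathcal N(0,\Phi)$. Also $Y=\sqrt nNV+\Sigma^{1/2}E$.

Take the polar decomposition $S^{1/2}D=O_1(DSD)^{1/2}$. Then $O_2=O_1^TO$ is Haar distributed and independent of $(D,S)$, and $\Phi=O_2^TDSDO_2$. Put $\Psi=O_2^TD^2O_2$. By (ii), the law of $\Psi$ has full support in the cone of positive definite matrices. Moreover,

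$$n\Phi\mid\Psi\sim\mathrm{Wishart}(n,\Psi),\qquad\kappa(\Psi^{-1}\Phi)=\kappa(S).$$

Under $\Pi$, the sequence $\Psi\to\Phi\to N\to Y$ is a Markov chain. Conditioning on $Y$ therefore changes neither the law of $\Phi$ given $N$ nor the law of $\Psi$ given $\Phi$.

*Step 2: $N^TN/G$ is tight in the open cone a posteriori.* Lemma A.2(b) gives $d(N,B_0)\to0$. Delete the at most $d(N,B_0)^2G$ rows whose error exceeds $1$ under the best rotation. The remaining rows of $B_0$ still have smallest singular value of order $\sqrt G$, because $B_0$ is regular. After rotation, the remaining rows of $N$ differ from them by at most $d(N,B_0)\sqrt G$ in Frobenius norm. This bounds the smallest eigenvalue of $N^TN/G$ below.

For an upper bound, condition on $(\Phi,V,Y)$. The likelihood of $v=\sigma_j^2$ is the $\mathcal N(0,nV^T\Phi V+vI)$ density at $Y_j$. Its ratio to $v^{-(n-K)/2}e^{-\|Y_j\|^2/(2v)}$ is proportional to

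$$\det(n\Phi+vI)^{-1/2}\exp\Big\{\tfrac12Y_j^T\big[v^{-1}I-(nV^T\Phi V+vI)^{-1}\big]Y_j\Big\},$$

which decreases in $v$. If the prior is $\mathrm{IG}(a,b)$, the conditional law of $\sigma_j^2$ is thus stochastically smaller than

$$\mathrm{IG}\big(a+(n-K)/2,\ b+\|Y_j\|^2/2\big).$$

Given $\sigma_j^2$ as well, the $j$th row of $N$ is Gaussian. Its mean has norm at most $\|Y_j\|/\sqrt n$, and its covariance is at most $\sigma_j^2I/n$. Consequently,

$$\mathbb E\big(\|N\|_F^2\mid Y\big)\le C\big(G+\|Y\|_F^2/n\big).$$

The right side has $\mathbb E_0$-expectation $O(G)$, and tightness follows.

*Step 3: moving back along the chain.* Suppose that a covariance matrix $\Xi$ has prior $\mu$, and that $\hat\Xi$ is the sample second moment matrix of $m\ge K$ draws from $\mathcal N(0,\Xi)$. The posterior is proportional to $e^{-m\kappa(\Xi^{-1}\hat\Xi)}\mu(d\Xi)$. Hence, for $t>0$,

$$\Pr\big(\kappa(\Xi^{-1}\hat\Xi)>2t\mid\hat\Xi\big)\le\frac{e^{-mt}}{\mu\{\Xi:\kappa(\Xi^{-1}\hat\Xi)<t\}}. \tag{12}$$

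Let $\mu=\mu_n$ converge weakly to a law with full support. Then, for large $n$, the denominator is bounded below uniformly over $\hat\Xi$ in any compact set. To see this, cover the compact set by finitely many small open sets and apply the portmanteau theorem.

Apply (12) first with $\Xi=\Phi$, $\hat\Xi=N^TN/G$ and $m=G$. This is allowed because the prior law of $\Phi$ converges to that of $\Psi$. By Step 2, $\Phi$ is tight in the open cone a posteriori.

Apply (12) again with $\Xi=\Psi$, $\hat\Xi=\Phi$ and $m=n$. It gives $\kappa(S)\to0$, so $S\to I$ a posteriori. ∎

### A.8 Proof of Theorem 5.1

By compactness, it suffices to find for each $S_*\in\mathcal C$ a neighborhood of exponentially small probability. Let $F$ be as in the hypothesis and put $H=F^{S_*^{1/2}}$. Take $\epsilon_0,c_0$ from Lemma A.1(b), and put $\mathcal E=\{F_B\in U_{\epsilon_0}(H)\}$ and $c=c_0/4$.

Choose $\epsilon>0$ and a small compact neighborhood $\mathcal U$ of $S_*$ in the open cone with the following property. If $w(F_{B_*},F)\le\epsilon$ and $S'\in\mathcal U$, then

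$$\{d(B,B_*S'^{1/2})\le\epsilon\}\subset\mathcal E .$$

By Lemma A.1(a), there is an $R$ such that

$$\mathcal F_1=\{(B,\Sigma)\text{ is $R$-bounded},\ w(F_B,F)\le\epsilon\}$$

has probability at least $e^{-cG}$ for large $n$.

Suppose that $\Pi(S\in\mathcal U)>e^{-cG}$ along a subsequence. The square roots of the matrices in $\mathcal U$ can be covered by $O(n^{K^2})=e^{o(G)}$ balls of radius $1/n$. So one of these square roots, say $A_n$, satisfies

$$\Pi\big(\|S^{1/2}-A_n\|\le1/n\big)\ge e^{-2cG}.$$

Let $\mathcal F$ be the intersection of this event with $\mathcal F_1$. Then $\Pi(\mathcal F)/\Pi(\mathcal E)\ge e^{cG}$.

Draw $(B_*,\Sigma_*)$ from $\Pi(\cdot\mid\mathcal F_1)$ and use the truth $(B_*A_n,\Sigma_*)$. For small $\epsilon$, these truths are regular with a common constant. Let

$$\mathcal A=\{\|S_0^{1/2}-I\|\le t/\sqrt n\},$$

an event concerning the true factors. By the central limit theorem, its probability is at least some $p(t)>0$ for large $n$.

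Let $P$ be the resulting law of $Y$ given $\mathcal A$. Couple $P$ and $m_{\mathcal F}$ through the same $(B_*,\Sigma_*,V)$. Convexity gives

$$\mathrm{KL}(P\|m_{\mathcal F})\le\sup\frac n2\big\|\Sigma_*^{-1/2}B_*(A_nS_0^{1/2}-S^{1/2})\big\|_F^2\le\frac{R^3G}2\big(\|A_n\|t+n^{-1/2}\big)^2 .$$

For a small fixed $t$, this is at most $cG/4$ for large $n$. Then (2) gives $\mathbb E_P\Pi(\mathcal E\mid Y)\le1/2$. Along the subsequence, some regular truth therefore satisfies

$$\mathbb E_0\,\Pi\big(d(B,B_0)>\epsilon\mid Y\big)\ge p(t)/2 .$$

This contradicts consistency.

It remains to check the two cases. Suppose that $T=O^TS_*^{1/2}$ maps $F$ into $\operatorname{supp}Q$.

In case (a), $Tx$ has independent coordinates when $x\sim F$. By the Darmois–Skitovich theorem, each column of $T$ has only one nonzero entry. Since $T$ is invertible, $S_*=T^TT$ is diagonal.

In case (b), $\operatorname{supp}Q=\{F\}$, so $T$ lies in the compact group $\mathcal G$ of Section A.2. This group contains all signed permutations. An inner product that it preserves is therefore a multiple of the standard one. Hence $T$ is orthogonal and $S_*=I$. ∎

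### A.9 Proof of Theorem 5.2

If (ii) holds, Lemma A.2(a) gives $S\to I$ a posteriori, and Lemma A.2(c) gives (i).

Suppose that (ii) fails. By polarization, $S$ is determined by the values $u^TSu$ for finitely many unit vectors $u$. So there are a unit vector $u$, constants $\epsilon',L_1>0$ and a subsequence along which $\xi=(u^TSu)^{1/2}$ satisfies

$$p_n:=\Pi(|\xi-1|>\epsilon')\ge e^{-L_1G\log n}.$$

Since $\mathbb E\xi^2=1$, we have $\Pi(\xi>(2/p_n)^{1/2})\le p_n/2$. Divide $[0,(2/p_n)^{1/2}]$ into intervals of length at most $1/n$. This yields numbers $\xi_n\ge0$ and a constant $L_2$ such that

$$|\xi_n-1|>\epsilon',\qquad\Pi(|\xi-\xi_n|\le1/n)\ge e^{-L_2G\log n}.$$

Let $\mathbf 1\in\mathbb R^G$ be the vector of ones, and put

$$\beta_n=\frac1{\max(1,\xi_n)},\qquad B_*=\beta_n\mathbf 1u^T,\qquad B_0=\xi_nB_*,\qquad\Sigma_0=I .$$

This truth is $1$-bounded, and $d(B_*,B_0)=\beta_n|1-\xi_n|\ge\epsilon'/(1+\epsilon')$.

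Let $\Pi_1$ be the prior with i.i.d. standard normal loadings. Along the subsequence use the loading prior

$$(1-q_n)\delta_{B_*}+q_n\Pi_1,\qquad q_n=e^{-L_3G\log n},$$

and use $\Pi_1$ elsewhere. This prior is thick for every fixed $L_3>0$.

Let $\mathcal F$ be the event that $B=B_*$, $|\xi-\xi_n|\le1/n$ and $\max_j|\sigma_j^2-1|\le n^{-1/2}$. For large $n$ its probability is at least $e^{-(L_2+1)G\log n}$.

On $\mathcal F$, each row of $B\Omega$ equals $\beta_n\xi\sqrt n\,v$, where $v$ is uniform on the unit sphere and independent of $\xi$. Under the truth, each row equals $\beta_n\xi_n\xi_0\sqrt n\,v$, where $n\xi_0^2$ is chi-squared with $n$ degrees of freedom. We have $\mathbb E(\xi_0-1)^2\le2/n$, $\beta_n\le1$ and $\beta_n\xi_n\le1$. Coupling through $v$ therefore gives $\mathrm{KL}(P_{B_0,I}\|m_{\mathcal F})\le CG$.

Take $L_3=L_2+2$. By (2),

$$\mathbb E_0\,\Pi(B\ne B_*\mid Y)\le\frac{CG+\log2}{G\log n}\to0$$

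along the subsequence. Thus (i) fails. ∎

### A.10 Proof of Theorem 5.3

Put $g(\Psi)=\operatorname{tr}\Psi+\operatorname{tr}\Psi^{-1}$ and $\mu(d\Psi)=\det(\Psi)^{-(K+1)/2}d\Psi$. The measure $\mu$ is invariant under $\Psi\mapsto T\Psi T^T$ for invertible $T$. In terms of the logarithms of the eigenvalues $\lambda_k$, its density is a constant times

$$\prod_{k<l}\frac{|\lambda_k-\lambda_l|}{\sqrt{\lambda_k\lambda_l}}\le g(\Psi)^{K(K-1)/2}.$$

Hence $g^{-K^2}$ is $\mu$-integrable and the prior is proper. Conditioning on $\|\Psi-I\|\le1/2$ shows that the prior on $B$ is thick. By Lemma A.2(c), it suffices to show that $S\to I$ a posteriori.

Put $X=\Psi^{1/2}\Omega$ and $\hat\Psi=XX^T/n$. The likelihood depends only on $(Z,X,\Sigma)$. Given these variables and $Y$, the matrix $\Psi$ therefore has its prior conditional law given $X$.

Put $\Xi=\hat\Psi^{-1/2}\Psi\hat\Psi^{-1/2}$, so that $\kappa(\Xi^{-1})=\kappa(S)$. The conditional $\mu$-density of $\Xi$ is proportional to

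$$e^{-n\kappa(\Xi^{-1})}\,g\big(\hat\Psi^{1/2}\Xi\hat\Psi^{1/2}\big)^{-K^2}.$$

The ratio $g(\hat\Psi^{1/2}\Xi\hat\Psi^{1/2})/g(\hat\Psi)$ lies between $1/g(\Xi)$ and $g(\Xi)$. So, for every data set and every $t>0$,

$$\Pi\big(\kappa(S)>2t\mid Y\big)\le
\frac{\int_{\{\kappa(\Xi^{-1})>2t\}}g(\Xi)^{K^2}e^{-n\kappa(\Xi^{-1})}\,d\mu}
{\int_{\{\kappa(\Xi^{-1})<t\}}g(\Xi)^{-K^2}e^{-n\kappa(\Xi^{-1})}\,d\mu}.$$

Since $e^{-\kappa(\Xi^{-1})}\le Cg(\Xi)^{-1/2}$, the function $g(\Xi)^{K^2}e^{-4K^2\kappa(\Xi^{-1})}$ is $\mu$-integrable. For $n\ge4K^2$, the numerator is at most $C_te^{-2tn}$ and the denominator is at least $c_te^{-tn}$. This proves consistency.

For the last assertion, "only if" is Corollary 4.3(a). Conversely, let $F$ be an invertible linear image of an orthogonally invariant law $F_0$. Give $Z$ the exchangeable prior with mixing law

$$\tfrac12\delta_{F_0}+\tfrac12\delta_{\mathcal N(0,I)},$$

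which is thick. Write $\Psi^{1/2}=ODO^T$ with $D$ diagonal and decreasing.

Given $\Psi$, the matrices $ZO$ and $Z$ have the same law. Hence $Z\Psi^{1/2}$ and $ZD$ induce the same prior on $BB^T$. Under normal factors, both the law of $Y$ and the loss $d$ depend on $B$ only through $BB^T$. So the prior $B=ZD$ is consistent.

This prior is sign-symmetric and exchangeable. The support of its mixing law contains $F_0^D$ for every positive decreasing diagonal $D$. By the singular value decomposition, one of these laws is a rotation of $F$, and by Lemma A.1(a) the prior charges it. ∎
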